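\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\boldsymbol{\beta}}

\title{A level set proof of the convergence rate of the Itoh--Abe\\ discrete gradient scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence rate found by Ringholm, Lazi\'c and Sch\"onlieb for the Itoh--Abe scheme on smooth non-convex problems. Once a suitable linear function is added to the objective, all the points generated in a sweep through the coordinates lie on one level set. The rate follows from this fact and Rolle's theorem, with the original constant and for time steps of any size. The same observation gives their estimate for sparsely connected unknowns. It also leads to a rate in terms of the global Lipschitz constant that depends only logarithmically on the number of unknowns.
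\end{abstract}

\section{Introduction}

Many methods for minimizing a smooth function $V:\mathbb{R}^n\to\mathbb{R}$ are time discretizations of the gradient flow
\begin{align*}
\dot{\bu}(t)=-\nabla V(\bu(t)).
\end{align*}
Discrete gradient schemes \cite{gonzalez,mclachlan} share with the flow the property that $V$ never increases, however long the time step. The scheme of Itoh and Abe \cite{itohabe} achieves this by changing one unknown at a time, using only values of $V$.

Grimm et al.\ \cite{grimm} applied discrete gradient schemes to optimization and showed that the iterates approach the set of critical points. Ringholm, Lazi\'c and Sch\"onlieb \cite[Theorem 1]{ringholm} made this quantitative for the Itoh--Abe scheme: without any convexity, the smallest of $\|\nabla V(\bu^1)\|^2,\dots,\|\nabla V(\bu^k)\|^2$ is at most $\nu(V(\bu^0)-V^*)/k$, with an explicit $\nu$. They also improved $\nu$ for problems in which each unknown interacts only with its neighbours \cite[Lemma 1]{ringholm}.

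Their proof is modelled on the analysis of cyclic coordinate descent by Beck and Tetruashvili \cite{beck} and has two parts. One is the dissipation law of discrete gradient schemes, and the other is an estimate of how far each difference quotient in the scheme is from a partial derivative. Ehrhardt et al.\ \cite{ehrhardt} bound the gradient by the energy decrease for several discrete gradients, and deduce rates for convex and Polyak--\L{}ojasiewicz functions. For the latter class, Ushiyama, Sato and Matsuo \cite[Section 4]{ushiyama} turn the two parts into separate axioms, a discrete chain rule and an error bound, which they verify for the Itoh--Abe gradient. The analysis of proximal cyclic descent on non-convex problems by Cai et al.\ \cite[Section 3]{cai} likewise rests on a descent lemma and a gradient lemma.

We obtain both parts from one identity. If a sweep with time step $\tau$ moves the iterate by $\bb$, then
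\begin{align*}
W(\bx)=V(\bx)+\langle\bb,\bx\rangle/\tau
\end{align*}
has the same value at all $n+1$ points of the sweep. Equality at consecutive points gives a zero of each partial derivative of $W$, and equality at the first and last points gives the energy decrease. Adding a linear function in order to apply Rolle's theorem is the textbook proof of the mean value theorem, which is the tool used in \cite{ringholm}. Our observation is that a single linear function serves for all $n$ updates and also accounts for the dissipation.

Section 2 recalls the scheme and contains the whole proof of the theorem. Section 3, which that proof does not need, uses $W$ to recover the sparse estimate and to derive a logarithmic one. Section 4 concludes.

\section{The Itoh--Abe method}

We write $\|\cdot\|$ for the Euclidean norm, $\be_1,\dots,\be_n$ for the standard basis of $\mathbb{R}^n$, and $\partial_l$ for the derivative along $\be_l$.

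\subsection{The algorithm}

\begin{algorithm}\label{alg}
Let $\bu^0\in\mathbb{R}^n$. For $k=0,1,2,\dots$, choose a time step $\tau=\tau_k>0$ and perform the following sweep. Start from $\bv_0=\bu^k$. For $l=1,\dots,n$, set $\bv_l=\bv_{l-1}+\beta_l\be_l$, where $\beta_l$ is any solution of
\begin{align}
\beta_l=-\tau\,\frac{V(\bv_{l-1}+\beta_l\be_l)-V(\bv_{l-1})}{\beta_l}. \label{eq:scheme}
\end{align}
Finish with $\bu^{k+1}=\bv_n$.
\end{algorithm}

As usual, the quotient is extended by continuity, so that it means $\partial_lV(\bv_{l-1})$ when $\beta_l=0$. We impose no rule for choosing $\tau_k$. Thus Algorithm \ref{alg} includes both the fixed step method DG and the adaptive method DG-ADAPT of \cite{ringholm}.

\subsection{Convergence}

We need the following part of \cite[Assumption 1]{ringholm}. Coercivity, which is also assumed there, will not be used.

\begin{assumption}\label{ass}
The objective $V$ is $\mathcal{C}^1$ and bounded below, with
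\begin{align*}
|\partial_lV(\bx)-\partial_lV(\by)|\le L_{\max}\|\bx-\by\|\qquad\text{for all } l,\ \bx,\ \by,
\end{align*}
and $0<\tau_{\min}\le\tau_k\le\tau_{\max}$ for all $k$.
\end{assumption}

\noindent The next statement, including the value of $\nu$, is \cite[Theorem 1]{ringholm}.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, let $V^*$ be any lower bound for the energies $V(\bu^j)$ of the iterates of Algorithm \ref{alg}. Then for all $k\ge1$,
\begin{align*}
\min_{1\le j\le k}\|\nabla V(\bu^j)\|^2\le\nu\,\frac{V(\bu^0)-V^*}{k},\qquad
\nu=2\tau_{\max}\left(nL_{\max}^2+\tau_{\min}^{-2}\right).
\end{align*}
\end{theorem}

\begin{proof}
For a given sweep, put $\bb=\bv_n-\bv_0$ and $W(\bx)=V(\bx)+\langle\bb,\bx\rangle/\tau$. By \eqref{eq:scheme}, the $l$th update lowers $V$ by $\beta_l^2/\tau$, which is what it adds to the linear term. Hence
\begin{align}
W(\bv_0)=W(\bv_1)=\dots=W(\bv_n). \label{eq:level}
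\end{align}
By Rolle's theorem, $\partial_lW=\partial_lV+\beta_l/\tau$ has a zero on the segment $[\bv_{l-1},\bv_l]$; for $\beta_l=0$ this is \eqref{eq:scheme} itself. The segment lies in the axis-parallel box with diagonal $[\bv_0,\bv_n]$, so the zero is within $\|\bb\|$ of $\bv_n$, and $|\partial_lW(\bv_n)|\le L_{\max}\|\bb\|$. Since $\nabla V=\nabla W-\bb/\tau$,
\begin{align}
\|\nabla V(\bv_n)\|^2\le 2\left(nL_{\max}^2+\tau^{-2}\right)\|\bb\|^2\le\nu\,\|\bb\|^2/\tau=\nu\left(V(\bv_0)-V(\bv_n)\right), \label{eq:sweep}
\end{align}
where the equality is $W(\bv_0)=W(\bv_n)$. Apply this to the one among the first $k$ sweeps in which $V$ falls least, and so by at most $(V(\bu^0)-V^*)/k$.
\end{proof}

\textbf{\textit{Remark:}} In \cite{ringholm}, $V^*$ is described as a local minimum, and the property used there is $V^*\le V(\bu^k)$. Some such condition is necessary, as an arbitrary local minimum value may exceed $V(\bu^0)$. Theorem \ref{thm:main} allows every local minimum value that the energies stay above, including the global one, as well as $V^*=\lim_jV(\bu^j)$.

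\textbf{\textit{Remark:}} The original proof is also elementary, so the saving lies in the number of steps. That proof takes the dissipation law from the general theory of discrete gradients. It then inserts a difference quotient into each partial derivative, rewrites it as a derivative at an intermediate point, and carries the resulting error term and step term through a sum over the coordinates. Here \eqref{eq:level} replaces the discrete gradient, its chain rule and the comparison with difference quotients. The only analytic estimate left is that a Lipschitz function is small near one of its zeros.

\section{Dependence on the problem size}

Fix a sweep from $\bu^k$ to $\bu^{k+1}$, with $\bb$ and $W$ as above. Let $Q$ be the box with diagonal $[\bu^k,\bu^{k+1}]$, and let $\bz_l\in[\bv_{l-1},\bv_l]\subset Q$ be a zero of $\partial_lW$. The dimension entered \eqref{eq:sweep} only through the size of $\nabla W$. For any point $\bx$, the same line shows that
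\begin{align}
\|\nabla W(\bx)\|\le\Lambda\|\bb\|\quad\Longrightarrow\quad
\|\nabla V(\bx)\|^2\le\nu(\Lambda)\left(V(\bu^k)-V(\bu^{k+1})\right), \label{eq:general}
\end{align}
where $\nu(\Lambda)=2\tau_{\max}(\Lambda^2+\tau_{\min}^{-2})$. If the hypothesis holds at $\bx=\bu^{k+1}$ in every sweep, then Theorem \ref{thm:main} holds with $\nu=\nu(\Lambda)$, which equals $4\Lambda$ for the fixed time step $1/\Lambda$. So far we have used $\Lambda=\sqrt{n}\,L_{\max}$. We now give two other choices.

\subsection{Effect of the dependency radius}

Suppose that the unknowns are the pixels of a two-dimensional grid. Let $N(l)$ be the set of pixels whose row and column each differ from those of pixel $l$ by at most $R$. Following \cite{ringholm}, $V$ has \emph{dependency radius} $R$ if the change in $V$ caused by resetting unknown $l$ is determined by its new value and the unknowns in $N(l)$. Then $\partial_lV$, and with it $\partial_lW$, depends only on the unknowns in $N(l)$.

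The following is \cite[Lemma 1]{ringholm}. It is stated there at $\bu^k$ and proved at $\bu^{k+1}$; the argument below covers both points.

\begin{lemma}
Under Assumption \ref{ass}, let $V$ have dependency radius $R$. Then for every $\bx\in Q$,
\begin{align*}
\|\nabla V(\bx)\|^2\le2\tau_{\max}\left((2R+1)^2L_{\max}^2+\tau_{\min}^{-2}\right)\left(V(\bu^k)-V(\bu^{k+1})\right).
\end{align*}
\end{lemma}

\begin{proof}
The point $\bz_l$ remains a zero of $\partial_lW$ when its coordinates outside $N(l)$ are replaced by those of $\bx$. Therefore $|\partial_lW(\bx)|^2\le L_{\max}^2\sum_{i\in N(l)}\beta_i^2$. Each $i$ belongs to at most $(2R+1)^2$ of the sets $N(l)$, so \eqref{eq:general} applies with $\Lambda=(2R+1)L_{\max}$.
\end{proof}

\subsection{Effect of the global Lipschitz constant}

If we know only that $\nabla V$ is $L$-Lipschitz, Theorem \ref{thm:main} with $L_{\max}=L$ gives at best $\nu=4\sqrt{n}\,L$, a value that also appears in \cite{ehrhardt}. For cyclic descent on quadratic problems, Sun and Hong \cite{sunhong} and Li et al.\ \cite{li} reduced the dependence on $n$ to a logarithmic one, using the norm of the triangular truncation of a matrix. The next theorem does this for the Itoh--Abe scheme with a general smooth objective. Its proof borrows the bisection behind the Rademacher--Menshov inequality \cite{rademacher,menshov} and the logarithmic bound for triangular truncation \cite{kwapien}.

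\begin{theorem}\label{thm:log}
Under Assumption \ref{ass}, let $\nabla V$ be $L$-Lipschitz. Then Theorem \ref{thm:main} holds with $\nu=\nu(\Lambda)$ for $\Lambda=(1+\lceil\log_2n\rceil)L$.
\end{theorem}

\begin{proof}
The field $\nabla W$ is also $L$-Lipschitz. For $0\le a<b\le n$, let $P_{ab}$ be the orthogonal projection onto the span of $\be_{a+1},\dots,\be_b$. We show by induction on $m\ge0$ that if $b-a\le2^m$, then
\begin{align*}
\|P_{ab}\nabla W(\bx)\|\le(m+1)L\|\bv_b-\bv_a\|\qquad\text{for }\bx\in\{\bv_a,\bv_b\}.
\end{align*}
For $b-a=1$ this holds because $\partial_bW$ vanishes at $\bz_b\in[\bv_a,\bv_b]$. Otherwise $m\ge1$, and we choose $a<c<b$ with $c-a$ and $b-c$ at most $2^{m-1}$. The point $\bv_c$ is an endpoint of both halves, so the induction hypothesis and Pythagoras' theorem give
\begin{align*}
\|P_{ab}\nabla W(\bv_c)\|^2\le m^2L^2\left(\|\bv_c-\bv_a\|^2+\|\bv_b-\bv_c\|^2\right)=m^2L^2\|\bv_b-\bv_a\|^2.
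\end{align*}
Moving from $\bv_c$ to $\bx$ changes $\nabla W$ by at most $L\|\bv_b-\bv_a\|$ in norm, which completes the induction. Now take $a=0$, $b=n$ and $m=\lceil\log_2n\rceil$, and use \eqref{eq:general} at $\bx=\bv_n$.
\end{proof}

\textbf{\textit{Remark:}} With the fixed time step $1/\Lambda$ we get $\nu=4(1+\lceil\log_2n\rceil)L$. The smallest admissible Lipschitz constants satisfy $L_{\max}\le L\le\sqrt{n}\,L_{\max}$. For large $n$, Theorem \ref{thm:log} is better than Theorem \ref{thm:main} at the lower end of this range and worse at the upper end.

\section{Conclusion}

The points of an Itoh--Abe sweep lie on a level set of the objective plus a linear function. Together with Rolle's theorem, this proves the non-convex rate of \cite{ringholm} and its sparse refinement, with the same constants. Since each sweep is treated on its own, the coordinates may be visited in a different order every time. We have not determined whether the logarithm in Theorem \ref{thm:log} is necessary for the rate over many sweeps.

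\end{document}
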